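\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{{\rm F}}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\Sen}{Sen}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\gen}{\mathrm{gen}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Gap-Free Muon: Sharp Stability of Gradient Orthogonalization\\ for Arbitrary Data Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Muon optimizer replaces a sum of sample gradients by its polar factor. Existing stability analyses control this operation through a singular value gap, a smallest singular value, or a Lipschitz constant that is exponential in the number of Newton--Schulz iterations. We determine how stable it is without these conditions. Let $M$ be a sum of $N$ independent $m\times n$ random matrices with arbitrary distributions, let $r=\min(m,n)$, and let $\chi\in[1,\infty]$ bound the condition number of $M$. We prove that when one random summand is resampled, the worst-case expected change of the polar factor in nuclear norm is
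\[
\Theta\Big(\frac{r}{\sqrt N}\,\min\big\{\sqrt N,\ r,\ \log 2\chi\big\}\Big)
\]
for all $m,n,N,\chi$. No gap or moment is assumed, and $\chi=\infty$ is allowed. This gives a matrix-valued form of Peres's theorem on the noise stability of halfspaces. For $K$ classical Newton--Schulz iterations the bound is $O(rK/\sqrt N)$, which is linear in $K$. We then obtain matching upper and lower bounds on the generalization error of one Muon step on wide layers. For a fixed number of steps on polynomial models, we prove a stability bound that is polylogarithmic in the inverse of the smallest singular value, and we show that no such bound holds for general smooth losses.
\end{abstract}

\section{Introduction}
Most parameters of a large neural network are arranged in matrices. The Muon optimizer~\cite{jordan} uses this structure. It forms a momentum matrix $M=U\Sigma V^\top$ and moves along the polar factor $\Orth(M)=UV^\top$, which is approximated in practice by Newton--Schulz iterations. Muon performs well in language model training~\cite{liu}, and its convergence has been analyzed for both exact and approximate orthogonalization~\cite{kovalev,shen,kim}.

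Much less is known about how its output depends on individual samples. Huang, Luo and Chen~\cite{huang} raised this question in the framework of algorithmic stability~\cite{shalev,hardt}. They state a generalization bound $O(1/(N\kappa^T))$ after $T$ steps, where $\kappa$ is the least gap between singular values of the momentum, and they propose MiMuon, which orthogonalizes only when the gap is large. Their argument uses the inequality $\|\Orth(M)-\Orth(M')\|_\F\le 2\sqrt2\|M-M'\|_\F/\kappa$. The pair $\diag(2,\pm\epsilon)$ shows that a gap alone does not give this inequality; the classical valid version divides by the smallest singular value~\cite{li95}. Chang et al.~\cite{chang} prove stability when the orthogonalization map is Lipschitz along the coupled trajectories, and give a scalar example showing that worst-case stability needs a gap, smoothing or regularity condition. More generally, non-affine aggregation of gradients destroys the monotonicity behind the usual convex analysis~\cite{boudou}.

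These bounds deteriorate quickly on ill-conditioned gradients, which are the gradients Muon is designed for. We therefore ask: \emph{how stable is orthogonalization if we only know that the samples are independent?}

For scalars the answer is classical. The sign function is discontinuous, but resampling one random term of a sum of $N$ independent numbers changes its sign with probability $O(1/\sqrt N)$. This is the content of the sensitivity bounds for halfspaces of Gotsman and Linial~\cite{gl} and Peres~\cite{peres}. Such bounds are now known for indicators of positive spectrahedra~\cite{ay}, for polynomial threshold functions~\cite{openai} and for scalar rational functions~\cite{greb}. All of these have scalar outputs. The polar factor can also rotate, at a speed inversely proportional to the small singular values. To our knowledge no distribution-free bound was known for it. We prove one and show that it is tight.

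\begin{table}[t]
\centering\small
\caption{Change of the orthogonalized gradient when one of $N$ samples is replaced. Earlier bounds are in Frobenius norm. Ours are on average and in the larger nuclear norm.}
\label{tab}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Map}&\textbf{Reference}&\textbf{Requirement}&\textbf{Bound}\\\hline
Exact& stated in \cite{huang}&gap $\kappa$, bounded variance&$O(1/(N\kappa))$\\\hline
Exact&\cite{li95,chang}&$\sigma_r\ge s$, bounded gradients&$O(1/(Ns))$\\\hline
Lipschitz&\cite{chang}&bounded gradients&$O(\mathrm{Lip}/N)$\\\hline
Exact&Theorem~\ref{th:main}&none&$\Theta(r\min\{1,r/\sqrt N\})$\\\hline
Exact&Theorem~\ref{th:main}&condition number $\le\chi$&$\Theta(r\min\{\sqrt N,r,\log2\chi\}/\sqrt N)$\\\hline
$K$ Newton--Schulz steps&Theorem~\ref{th:ns}&none&$O(rK/\sqrt N)$\\\hline
\end{tabular}
\end{table}

\subsection*{Contributions}
\begin{itemize}
\item[1)] We determine, up to absolute constants, the average sensitivity of the polar factor of a sum of independent matrices (Theorem~\ref{th:main}). Consequences include a matrix-valued Peres theorem and a Davis--Kahan-type bound without an eigengap (Corollary~\ref{cor}).
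\item[2)] We prove that the sensitivity of $K$ classical Newton--Schulz iterations grows at most linearly in $K$, although their Lipschitz constant grows exponentially. For the power maps $U\Sigma^\alpha V^\top$ considered in~\cite{huang}, after normalization, it grows at most like $1/\alpha$. Both rates are attained (Theorem~\ref{th:ns}).
\item[3)] We find the worst-case generalization error of one Muon step on wide layers (Theorem~\ref{th:one}). For $T$ steps on polynomial models, we prove that small singular values cost only a polylogarithmic factor per step (Theorem~\ref{th:T}).
\end{itemize}
Table~\ref{tab} compares the bounds. If the gradients are bounded and the smallest singular value is a constant, the classical rate $1/N$ is better than ours. Our bounds remain informative when that value is superpolynomially small or zero, and when the gradients have no moments.

\section*{Notations}
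We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|_2$, $\|\cdot\|_\F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We often use $\|X\|_\F^2\le\|X\|_2\|X\|_*$. After transposing if necessary, $m=r\le n$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_r$, and $\cond(M)=\sigma_1/\sigma_r$, which is $\infty$ if $\sigma_r=0$. For a compact SVD $M=U\Sigma V^\top$ and $\phi:(0,1]\to\R$, put
\[
\Orth(M)=UV^\top,\qquad \Orth_\phi(M)=U\phi\big(\Sigma/\|M\|_\F\big)V^\top ,
\]
where $\phi$ acts on the diagonal. Both maps vanish at $M=0$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\section{Preliminaries}
\subsection{Problem Setup}
The goal is to minimize a finite population risk $F(W)=\E_{\xi\sim\mathcal D}f(W;\xi)$ over $W\in\R^{m\times n}$. We are given an i.i.d.\ sample $S=(\xi_1,\dots,\xi_N)$, with empirical risk $F_S(W)=\frac1N\sum_i f(W;\xi_i)$. Algorithm~\ref{alg} is Muon with arbitrary batches. It is \emph{full-batch} if every $\mathcal I_t$ equals $[N]$.

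\begin{algorithm}[h]
\caption{\textbf{Muon} with batches~\cite{jordan}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$, $\beta\in(0,1]$, $\lambda\in[0,1/\eta]$, a fixed $W_0$, and $M_0=0$;
\FOR{$t=1,\dots,T$}
\STATE Choose a nonempty multiset $\mathcal I_t$ of indices in $[N]$, independently of $S$;
\STATE $M_t=(1-\beta)M_{t-1}+\frac{\beta}{|\mathcal I_t|}\sum_{i\in\mathcal I_t}\nabla f(W_{t-1};\xi_i)$;
\STATE $W_t=(1-\eta\lambda)W_{t-1}-\eta\Orth(M_t)$;
\ENDFOR
\STATE \textbf{Output:} $W_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Definition of Generalization Error}
The generalization error is $\gen=\E[F(W_T)-F_S(W_T)]$. Let $W_T^{(i)}$ be the output when $\xi_i$ is replaced by an independent copy and the batch indices are kept. Exchanging $\xi_i$ with its copy gives the standard identity~\cite{shalev}
\begin{equation}\label{eq:gen}
\gen=\frac1N\sum_{i=1}^N\E\big[f(W_T^{(i)};\xi_i)-f(W_T;\xi_i)\big].
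\end{equation}

\subsection{Algorithmic Stability}
\begin{definition}[\textbf{Average Sensitivity}]
Let $X_1,\dots,X_N\in\R^{m\times n}$ be independent random matrices and $M=\sum_iX_i$. Let $M^{(i)}$ be this sum with $X_i$ replaced by an independent copy. For a bounded measurable matrix map $\mathcal G$, set
\[
\Sen(\mathcal G)=\frac1N\sum_{i=1}^N\E\big\|\mathcal G(M)-\mathcal G(M^{(i)})\big\|_*.
\]
\end{definition}

Let $\Omega=\{\pm1\}^N$ carry the uniform measure, and let $x^i$ be $x$ with coordinate $i$ flipped. For a matrix-valued function $\Phi$ on $\Omega$, define
\[
I_*(\Phi)=\sum_{i=1}^N\E_x\|\Phi(x)-\Phi(x^i)\|_* ,
\]
and define $I_\F$ likewise. Take two independent copies $X_i^{+1},X_i^{-1}$ of each summand and put $M(x)=\sum_iX_i^{x_i}$. Then $(M(x),M(x^i))$ has the law of $(M,M^{(i)})$, so
\begin{equation}\label{eq:cube}
\Sen(\mathcal G)=\tfrac1N\,\E\, I_*\big(\mathcal G(M(\cdot))\big).
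\end{equation}
Given the copies, $M(x)$ is affine in $x$. It therefore suffices to bound $I_*$ uniformly over affine maps $M(\cdot)$. We use two known results.

\begin{lemma}[\textbf{Polynomial Threshold Functions}~\cite{openai}]\label{lem:gl}
If $p$ is a real polynomial of degree at most $d$ and $g=\mathbf 1[p>0]$, then $\sum_i\Pr_x[g(x)\ne g(x^i)]\le 8d\sqrt N$.
\end{lemma}

\begin{lemma}[\textbf{Cotype 2 of the Nuclear Norm}~\cite{tj}]\label{lem:cot}
For matrices $A_1,\dots,A_N$ of any common size and uniform signs $\varepsilon\in\{\pm1\}^N$, we have $\sum_i\|A_i\|_*^2\le C\,\E\|\sum_i\varepsilon_iA_i\|_*^2$.
\end{lemma}
Lemma~\ref{lem:gl} is recent, so Appendix~\ref{app:gl} includes a proof.

\section{Our Gap-Free Perturbation Tools}\label{sec:tools}
Our first tool measures a perturbation by its rank, which matrix inversion does not amplify. View $\Phi:\Omega\to\R^{a\times b}$ as the operator of pointwise multiplication from $\R^\Omega\otimes\R^b$ to $\R^\Omega\otimes\R^a$. Let $\Pi_k$ be the orthogonal projection onto functions of degree at most $k$, and define
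\[
\varrho(\Phi)=2^{-N}\sum_{k=0}^{N-1}\rank\,(\Phi\Pi_k-\Pi_k\Phi).
\]

\begin{lemma}[\textbf{Rank Controls Sensitivity}]\label{lem:rank}\leavevmode
\begin{itemize}
\item[(a)] Both $\varrho(\Phi+\Psi)$ and $\varrho(\Phi\Psi)$ are at most $\varrho(\Phi)+\varrho(\Psi)$. Pointwise transposition and inversion preserve $\varrho$.
\item[(b)] If the entries of $\Phi:\Omega\to\R^{a\times b}$ have degree at most $d$, then $\varrho(\Phi)\le2da$.
\item[(c)] $I_*(\Phi)\le C\sqrt N\,\varrho(\Phi)\max_x\|\Phi(x)\|_2$.
\end{itemize}
\end{lemma}
Part (a) is the usual calculus of displacement ranks~\cite{kkm}. The lemma is a matrix counterpart of the influence bound for scalar rational functions in~\cite{greb}. Its advantage is that inverting an $r\times r$ matrix is free, whereas Cramer's rule multiplies the degree by $r$.

\begin{lemma}[\textbf{Normalized Polynomials}]\label{lem:hil}
Let $P$ be a matrix-valued polynomial on $\Omega$ of degree at most $d$. Let $Q$ be a scalar polynomial of degree at most $2d$ with $Q\ge\|P\|_\F^2$ on $\Omega$. With the convention $0/0=0$, we have $I_\F(P/\sqrt Q)\le Cd\sqrt N$.
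\end{lemma}

\begin{lemma}[\textbf{Smooth Spectral Maps}]\label{lem:phi}
For $\phi\in C^2((0,1])$ let
\[
\Lambda(\phi)=\sum_{j\ge0}\ \max_{2^{-j-1}\le\sigma\le2^{-j}}\big(|\phi(\sigma)|+\sigma|\phi'(\sigma)|+\sigma^2|\phi''(\sigma)|\big).
\]
If $\Lambda(\phi)<\infty$, then every sum of $N$ independent matrices satisfies $\Sen(\Orth_\phi)\le Cr\Lambda(\phi)/\sqrt N$.
\end{lemma}

Thus each dyadic scale of the spectrum has the same cost, however small its singular values are. Exact orthogonalization involves infinitely many scales and needs a second tool. We construct a matrix that has the same polar factor as $M$, has no small nonzero singular values, and is built from polynomials of degree $O(r)$.

Let $e_k$ be the $k$-th elementary symmetric polynomial of the eigenvalues of $MM^\top$, with $e_0=1$. It is a polynomial of degree $2k$ in $M$. For $k\in[r]$ define, again with $0/0=0$,
\begin{equation}\label{eq:AB}
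P_k=\sum_{l=0}^{k-1}(-1)^le_{k-1-l}(MM^\top)^lM,\qquad
A_k=\frac{P_kP_k^\top}{\|P_k\|_\F\sqrt{e_ke_{k-1}}},\qquad B_k=\frac{P_k}{\|P_k\|_\F}.
\end{equation}

\begin{lemma}[\textbf{Perturbation Without a Condition Number}]\label{lem:sur}
We have $\|A_k\|_\F,\|B_k\|_\F\le1$. The matrix $Z=\sum_{k=1}^rA_kB_k$ satisfies $\Orth(Z)=\Orth(M)$, and its nonzero singular values are at least $1/640$. Consequently, for all $M,M'$ of any ranks, with primes denoting the matrices built from $M'$,
\[
\|\Orth(M)-\Orth(M')\|_*\le C\sum_{k=1}^r\big(\|A_k-A_k'\|_\F+\|B_k-B_k'\|_\F\big).
\]
\end{lemma}

\section{Stability Analysis}
For $\chi\in[1,\infty]$ put
\[
\vartheta=\min\Big\{1,\ \frac r{\sqrt N},\ \frac{\log2\chi}{\sqrt N}\Big\}.
\]

\begin{theorem}\label{th:main}
Let $m,n,N\ge1$ and $\chi\in[1,\infty]$.
\begin{itemize}
\item[(a)] Every sum $M$ of $N$ independent matrices with $\cond(M)\le\chi$ almost surely satisfies
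\[
\Sen(\Orth)\le C\,r\vartheta .
\]
In particular, $\Sen(\Orth)\le Cr^2/\sqrt N$ under independence alone.
\item[(b)] There are i.i.d.\ summands, each taking two values, for which $\cond(M)\le\chi$ always and $\Sen(\Orth)\ge c\,r\vartheta$.
\end{itemize}
\end{theorem}

\begin{remark}
A full-rank update has nuclear norm $r$, so $\vartheta$ is the relative change of the update. This change is small in every dimension as long as $\log2\chi\ll\sqrt N$. It can be of constant order exactly when both $r$ and $\log2\chi$ are $\Omega(\sqrt N)$. A few outlying singular values do little harm. For finite $\chi$, let $n_\chi(M)$ count the nonzero singular values that are not within a factor $\chi$ of $\|M\|_\F/\sqrt r$. The proof shows that every independent sum satisfies
\begin{equation}\label{eq:robust}
\Sen(\Orth)\le \frac{Cr\log2\chi}{\sqrt N}+2\,\E\, n_\chi(M).
\end{equation}
\end{remark}

\begin{theorem}\label{th:ns}
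Let $\phi$ be the $K$-fold iterate, $K\ge1$, of one of the Newton--Schulz polynomials $(3\sigma-\sigma^3)/2$ and $(15\sigma-10\sigma^3+3\sigma^5)/8$. Alternatively, let $\phi(\sigma)=\sigma^\alpha$ with $\alpha\in(0,1]$, and put $K=1/\alpha$. Then every sum of $N$ independent matrices satisfies
\[
\Sen(\Orth_\phi)\le CrK/\sqrt N .
\]
If $C\log2r\le K\le\min\{r,\sqrt N\}$, then some i.i.d.\ sum has $\Sen(\Orth_\phi)\ge crK/\sqrt N$.
\end{theorem}

\begin{remark}
The two Newton--Schulz iterates have slopes $(3/2)^K$ and $(15/8)^K$ at zero, so a Lipschitz argument is exponential in $K$. Iterations with tuned coefficients are covered by Lemma~\ref{lem:phi} with their own value of $\Lambda$, which we do not claim is linear in $K$.
\end{remark}

\begin{remark}
The upper bounds apply at every iteration of Muon and for every loss. Suppose a batch of size $B$ is fresh or is drawn with replacement. Given the past (and $S$, in the second case), $M_t$ is a sum of $B$ independent matrices, since the old momentum can be absorbed in one summand. The sensitivity of the update to its batch then obeys these bounds with $N=B$.
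\end{remark}

\begin{corollary}\label{cor}
Let $M$ be a sum of $N$ independent matrices and $\chi\in[1,\infty]$.
\begin{itemize}
\item[(a)] Obtain $M'$ by resampling each summand independently with probability $\delta\in(0,1]$. If $\cond(M)\le\chi$ almost surely, then
$\E\|\Orth(M)-\Orth(M')\|_*\le Cr\min\{r,\log2\chi\}\sqrt\delta$.
\item[(b)] Let the summands be symmetric, fix $\theta\in\R$, and let $\mathcal P_\theta(M)$ be the spectral projector for the eigenvalues above $\theta$. If $\cond(M-\theta I)\le\chi$ almost surely, then $\Sen(\mathcal P_\theta)\le Cr\vartheta$.
\end{itemize}
\end{corollary}
For $m=n=1$, part (a) is Peres's theorem~\cite{peres} up to the constant. With $\chi=\infty$, part (b) needs no eigengap, unlike the Davis--Kahan theorem~\cite{yu}.

\section{Generalization Analysis}
All iterates lie in the convex set $\mathcal B=\{W:\|W\|_2\le\|W_0\|_2+\eta T\}$.

\begin{assumption}[\textbf{Lipschitzness}]\label{ass:G}
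Each $f(\cdot;\xi)$ is differentiable, and $\|\nabla f(W;\xi)\|_\F\le G$ on $\mathcal B$.
\end{assumption}
\begin{assumption}[\textbf{Smoothness}]\label{ass:L}
Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz on $\mathcal B$ in Frobenius norm.
\end{assumption}
\begin{assumption}[\textbf{Polynomial Model}]\label{ass:P}
For some integer $q\ge1$, one of the following holds.
\begin{itemize}
\item[(i)] The entries of $\nabla f(W;\xi)$ are polynomials of degree at most $q$ in $W$. In this case put $\omega=r$.
\item[(ii)] We have $m=n$ and $\nabla f(W;\xi)=\sum_jR_j(W)Y_j(\xi)R_j'(W)$. Here all matrices are $r\times r$, each $R_j,R'_j$ is a product of copies of $W$, $W^\top$ and constant matrices, and the symbols $W,W^\top,Y_j$ occur at most $q$ times in total. In this case put $\omega=1$.
\end{itemize}
\end{assumption}
With the square loss, case (i) covers networks with polynomial activations. Case (ii) covers matrix regression and deep linear networks with square layers, taking $W$ block diagonal.

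\begin{theorem}\label{th:one}
Consider one full-batch step of Algorithm~\ref{alg} under Assumption~\ref{ass:G}, and suppose $\cond(\nabla F_S(W_0))\le\chi\in[1,\infty]$ almost surely. Then
\[
|\gen|\le CG\eta\sqrt{r\vartheta}.
\]
If $\Orth$ is replaced by a map of Theorem~\ref{th:ns}, then $|\gen|\le CG\eta\sqrt{rK}\,N^{-1/4}$ with no condition on $\chi$.

Conversely, let $N\ge C$, $\chi\ge N^2$, $r\ge CN^{3/2}\log N$ and $W_0=0$. There is a problem satisfying the hypotheses, and also Assumption~\ref{ass:L} with $L=CG/(\eta\sqrt{r\vartheta})$, on which Algorithm~\ref{alg} has $\gen\ge cG\eta\sqrt{r\vartheta}$.
\end{theorem}

\begin{remark}
Take $G=1$ and a step of unit Frobenius length, $\eta\sqrt r=1$. In the range of the converse, the worst-case error is $\Theta(\min\{1,\sqrt{\log\chi}\,N^{-1/4}\})$. So one exact step can have constant generalization error on an $O(1)$-smooth loss. One step with $K=o(\sqrt N)$ Newton--Schulz iterations has vanishing error at every width.
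\end{remark}

\begin{theorem}\label{th:T}
Run Algorithm~\ref{alg} with any batches under Assumptions~\ref{ass:G}--\ref{ass:P}. For $s\in(0,G]$, let $p_s=\Pr[\min_{1\le t\le T}\sigma_r(M_t)<s]$ and $\Gamma=\log\big(2rN(G+\eta L)/s\big)$. Then
\[
\frac1N\sum_{i=1}^N\E\|W_T-W_T^{(i)}\|_*\le\eta r\,\mathcal E,\qquad
\mathcal E=\frac{(Cq\,\omega\,T\,\Gamma^2)^T}{\sqrt N}+4Tp_s ,
\]
and $|\gen|\le G\eta\sqrt{2Tr\mathcal E}$.
\end{theorem}

\begin{remark}
A Lipschitz recursion loses a factor of order $1+\eta L/s$ per step. Theorem~\ref{th:T} depends on $s$ only through $\log^2(1/s)$ per step and the probability $p_s$. It is still at least exponential in $T$, so it is informative only for short runs, and we do not claim that it is sharp. The next result shows that Assumption~\ref{ass:P} cannot simply be dropped.
\end{remark}

\begin{proposition}\label{prop}
For every $N\ge4$ there is a problem with $r=1$ that satisfies Assumptions~\ref{ass:G} and~\ref{ass:L} with $G=L=1$ and has the following property. Two full-batch steps with $\eta=\beta=1$, $\lambda=0$ and $W_0=0$ have $p_{c/N}\le1/N$ and $\gen\ge c$.
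\end{proposition}

\section{Conclusion}
We determined the average sensitivity of gradient orthogonalization for arbitrary independent samples. The relative change of the update is the scalar rate $1/\sqrt N$ multiplied by $\min\{r,\log2\chi\}$, until it saturates at a constant. Gaps between singular values do not enter, and each classical Newton--Schulz iteration has only an additive cost. These results give the sharp generalization error of one step on wide layers. The optimal dependence on the number of steps for structured models remains open.

\appendix
\section{Gap-Free Perturbation Tools}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Write $[\Phi,\Pi]=\Phi\Pi-\Pi\Phi$. Part (a) follows from linearity and the identities
\[
[\Phi\Psi,\Pi]=\Phi[\Psi,\Pi]+[\Phi,\Pi]\Psi,\quad[\Phi^\top,\Pi]=-[\Phi,\Pi]^\top,\quad[\Phi^{-1},\Pi]=-\Phi^{-1}[\Phi,\Pi]\Phi^{-1}.
\]

(b) Call the span of the multilinear monomials of degree $j$ \emph{level $j$}. Multiplication by $\Phi$ changes the level by at most $d$. Hence the range of
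$[\Phi,\Pi_k]=(I-\Pi_k)\Phi\Pi_k-\Pi_k\Phi(I-\Pi_k)$
lies in levels $k-d+1,\dots,k+d$, and its rank is at most $a\sum_{j=k-d+1}^{k+d}\binom Nj$. Each $j$ occurs for at most $2d$ values of $k$. Summing over $k$ proves (b).

(c) Let $(\tau_iu)(x)=u(x^i)$ and $D_i=[\Phi,\tau_i]$. Then $(D_iu)(x)=(\Phi(x)-\Phi(x^i))u(x^i)$, so $\sum_i\|D_i\|_*=2^NI_*(\Phi)$. On level $j$, the operators $\sum_i\tau_i$ and $\sum_{k<N}\Pi_k$ act as $N-2j$ and $N-j$. Therefore $\sum_iD_i=2\sum_{k<N}[\Phi,\Pi_k]$. Bounding each nuclear norm by rank times spectral norm gives
\[
\Big\|\sum_iD_i\Big\|_*\le4\cdot2^N\varrho(\Phi)\max_x\|\Phi(x)\|_2 .
\]
For any signs $\varepsilon$, multiplication by $\prod_{i:\varepsilon_i=-1}x_i$ is an orthogonal operator. It commutes with $\Phi$ and conjugates $\tau_i$ to $\varepsilon_i\tau_i$. Thus $\|\sum_i\varepsilon_iD_i\|_*=\|\sum_iD_i\|_*$ for every $\varepsilon$. Cauchy--Schwarz and Lemma~\ref{lem:cot} now give $\sum_i\|D_i\|_*\le C\sqrt N\|\sum_iD_i\|_*$.
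\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hil}]
We use random hyperplane rounding. Let $\Phi=P/\sqrt Q$, and let $(g,t)$ be standard Gaussian, with $g$ of the same shape as $P$ and $t\in\R$. Take $v,v'$ in the Frobenius unit ball, and let $\gamma$ be the angle between $(v,-1)$ and $(v',-1)$. These two vectors have length at most $\sqrt2$ and span a parallelogram of area at least $\|v-v'\|_\F$. So $\gamma\ge\sin\gamma\ge\|v-v'\|_\F/2$, and
\[
\Pr\big[\mathbf 1[\langle g,v\rangle>t]\ne\mathbf 1[\langle g,v'\rangle>t]\big]=\gamma/\pi\ge\|v-v'\|_\F/(2\pi).
\]
For $t>0$, we have $\langle g,\Phi(x)\rangle>t$ exactly when $\langle g,P(x)\rangle>0$ and $\langle g,P(x)\rangle^2-t^2Q(x)>0$. By Lemma~\ref{lem:gl} and a union bound, this indicator has total sensitivity at most $24d\sqrt N$. For $t<0$ it is almost surely the complement of the indicator for $(-g,-t)$. Averaging over $(g,t)$ gives $I_\F(\Phi)\le48\pi d\sqrt N$.
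\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
\emph{Expansion in rational functions.} Extend $\phi$ to $(0,2]$ by its second-order Taylor polynomial at $1$. Fix a smooth $\zeta\ge0$, supported in $[1/2,2]$, with $\sum_{j\ge0}\zeta(2^j\sigma)=1$ on $(0,1]$. Put $\psi_j(s)=\zeta(s)\phi(2^{-j}s)$. Then $\phi(\sigma)=\sum_j\psi_j(2^j\sigma)$ on $(0,1]$, and $\sum_j\|\psi_j\|_{C^2}\le C\Lambda(\phi)$.

Substitute $s=\tan(\theta/2)$. As a function of $\theta$, $\psi_j$ is $C^2$ and is supported in a fixed compact subinterval of $(0,\pi)$. Expand it as $\sum_{l\ge1}a_{jl}\sin l\theta$. Cauchy--Schwarz and Parseval give
\begin{equation}\label{eq:coef}
\sum_{j,l}l|a_{jl}|\le C\sum_j\Big(\sum_ll^4a_{jl}^2\Big)^{1/2}\le C\Lambda(\phi).
\end{equation}
Since $e^{\mathrm i\theta}=(1+\mathrm is)^2/(1+s^2)$, we have $\sin l\theta=sR_l(s^2)/(1+s^2)^l$ for a polynomial $R_l$ of degree $l-1$. Write $\nu=\|M\|_\F$ and $Y=MM^\top$. For $M\ne0$ it follows that $\Orth_\phi(M)=\sum_{j,l}a_{jl}\Phi_{jl}$, where
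\[
\Phi_{jl}=\nu D^{-1}E,\qquad D=(\nu^2I+4^jY)^l,\qquad E=2^j\nu^{2l-2}R_l(4^jY/\nu^2)M,\qquad\|\Phi_{jl}\|_2\le1 .
\]
Set $\Phi_{jl}=0$ when $M=0$.

\emph{One term.} Let $M=M(x)$ be affine. By \eqref{eq:cube} and \eqref{eq:coef}, it remains to prove $I_*(\Phi_{jl})\le Clr\sqrt N$. Let $z$ be the row vector that lists the entries of $M$ and one extra entry $\epsilon>0$. Let $\Phi$ be given by the formula for $\Phi_{jl}$ with $\nu=\|z\|_\F$. Then $D$ is invertible everywhere, $\|\Phi\|_2\le1$, and $\Phi\to\Phi_{jl}$ pointwise as $\epsilon\to0$. So it suffices to bound $I_*(\Phi)$.

Put $u=z/\nu$. Then $u\otimes\Phi=D^{-1}(z\otimes E)$. Both $D$ and $z\otimes E$ have $r$ rows and are polynomials of degree at most $2l$ in $x$. Lemma~\ref{lem:rank} gives $\varrho(u\otimes\Phi)\le8lr$ and $I_*(u\otimes\Phi)\le Clr\sqrt N$. Since $u$ is a unit vector, the values at any two points satisfy
\[
\|\Phi-\Phi'\|_*=\|u\otimes(\Phi-\Phi')\|_*\le\|u\otimes\Phi-u'\otimes\Phi'\|_*+r\|u-u'\|_\F .
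\]
Finally, $I_\F(u)\le C\sqrt N$ by Lemma~\ref{lem:hil}.
\end{proof}

We need the following classical estimate in a form that allows unequal ranks.

\begin{lemma}\label{lem:lip}
If all nonzero singular values of $Z$ and $Z'$ are at least $s$, then $\|\Orth(Z)-\Orth(Z')\|\le(C/s)\|Z-Z'\|$ in both the nuclear and the Frobenius norm.
\end{lemma}
\begin{proof}
Scale so that $s=1$. Fix a smooth odd function $g$ equal to $1$ on $[1,\infty)$. Since $g'$ is smooth with compact support, $g(y)=\int w(t)\frac{e^{\mathrm ity}-1}{\mathrm it}\,dt$ for an integrable $w$. For the dilation $\tilde Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$, the matrix $g(\tilde Z)$ is the dilation of $\Orth(Z)$. Duhamel's formula gives $\|e^{\mathrm it\tilde Z}-e^{\mathrm it\tilde Z'}\|\le|t|\,\|\tilde Z-\tilde Z'\|$. Integrate this against $|w(t)|/|t|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sur}]
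\emph{Diagonalization.} If $M=0$ then $Z=0$. Otherwise let $M=U\Sigma V^\top$ have rank $\rho\ge1$, and put $\mu_j=\sigma_j^2$ for $j\in[\rho]$. Let $e_k^{(j)}$ be the elementary symmetric polynomial with $\mu_j$ omitted, with $e_{-1}^{(j)}=0$. From $e_k=e_k^{(j)}+\mu_je_{k-1}^{(j)}$ we get $P_k=U\diag(\sigma_je_{k-1}^{(j)})V^\top$. Thus $A_k=B_k=0$ for $k>\rho$. For $0\le k\le\rho$ define
\[
p_{kj}=\mu_je_{k-1}^{(j)}/e_k,\qquad\text{so that}\qquad1-p_{kj}=e_k^{(j)}/e_k .
\]
These are the inclusion probabilities of volume sampling~\cite{drvw}. They satisfy $p_{0j}=0$, $p_{\rho j}=1$ and $\sum_jp_{kj}=k$. For $k\in[\rho]$, Newton's inequalities give
\[
p_{kj}-p_{k-1,j}=\mu_j\,\frac{(e_{k-1}^{(j)})^2-e_k^{(j)}e_{k-2}^{(j)}}{e_ke_{k-1}}\ge0 .
\]
Put $c_{kj}=\sigma_je_{k-1}^{(j)}/\sqrt{e_ke_{k-1}}$ and $v_k=\sum_jc_{kj}^2$. Then $c_{kj}^2=p_{kj}(1-p_{k-1,j})\le1$, and
\[
A_k=U\diag\Big(\frac{c_{kj}^2}{\sqrt{v_k}}\Big)U^\top,\qquad B_k=U\diag\Big(\frac{c_{kj}}{\sqrt{v_k}}\Big)V^\top .
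\]
This proves the norm bounds. It also shows that $Z=U\diag(z_j)V^\top$ with $z_j=\sum_{k\le\rho}c_{kj}^3/v_k$.

\emph{Lower bound on $z_j$.} Let $t_k=e_k/e_{k-1}$. Then $\mu_j/t_k=p_{kj}/(1-p_{k-1,j})$. With $\delta=p_{kj}-p_{k-1,j}\in[0,1]$, this gives
\[
\frac{\mu_j}{\mu_j+t_k}=\frac{p_{kj}}{1+\delta},\qquad\frac{t_k}{\mu_j+t_k}=\frac{1-p_{k-1,j}}{1+\delta}.
\]
Consequently
\begin{equation}\label{eq:inter}
p_{k-1,j}\le\frac{\mu_j}{\mu_j+t_k}\le p_{kj},\qquad
\frac{\mu_jt_k}{(\mu_j+t_k)^2}\le c_{kj}^2\le\frac{4\mu_jt_k}{(\mu_j+t_k)^2}.
\end{equation}
The function $h(t)=\sum_i\mu_i/(\mu_i+t)$ decreases strictly from $\rho$ to $0$. Summing the first part of \eqref{eq:inter} over $j$ gives $k-1\le h(t_k)\le k$.

Fix $j$, and let $J=\{k\in[\rho]:\mu_j/2\le t_k\le2\mu_j\}$. This set is nonempty, because it contains any $k$ with $p_{k-1,j}\le\frac12\le p_{kj}$. It also contains every integer $k$ with $[k-1,k]\subset[h(2\mu_j),h(\mu_j/2)]$. Hence $\Delta:=h(\mu_j/2)-h(2\mu_j)\le|J|+2\le3|J|$. For $k\in J$, we have $\mu_j\ge t_k/2$, $\mu_i+\mu_j/2\le\mu_i+t_k$ and $\mu_i+2\mu_j\le4(\mu_i+t_k)$. Together with \eqref{eq:inter}, these give
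\[
\Delta=\sum_i\frac{\frac32\mu_i\mu_j}{(\mu_i+\mu_j/2)(\mu_i+2\mu_j)}\ge\frac3{16}\sum_i\frac{\mu_it_k}{(\mu_i+t_k)^2}\ge\frac{3}{64}v_k .
\]
So every $k\in J$ has $v_k\le64|J|$. It also has $c_{kj}^2\ge2/9$ by \eqref{eq:inter}. Summing over $J$ gives $z_j\ge(2/9)^{3/2}/64\ge1/640$.

In particular $\Orth(Z)=\Orth(M)$. The perturbation bound follows by applying Lemma~\ref{lem:lip} to $Z,Z'$ and using $\|AB-A'B'\|_*\le\|A-A'\|_\F\|B\|_\F+\|A'\|_\F\|B-B'\|_\F$.
\end{proof}

\section{Stability Analysis}
The lower bounds use a tridiagonal matrix with geometrically decaying entries, in which one sign change reverses a constant fraction of the polar factor. The grading is borrowed from the ``rainbow'' spin chain~\cite{vrl}.

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_0\ge1$ such that for each $\ell\ge1$ there is an affine map $H:\R\to\R^{\ell\times\ell}$ with the following properties.
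\begin{itemize}
\item[(i)] For every even integer $y$, all singular values of $H(y)$ are within a factor $e^{C_0(\ell-1)}$ of $|y-1|$. If $\ell=1$, then $H(y)=y-1$.
\item[(ii)] Let $\ell\ge2$ and $\mathcal Y=\{4k:k\in\mathbb Z,\ \ell/4\le k\le3\ell/4\}$. If $y\in\mathcal Y$ and $y'\equiv2\pmod4$, then $\|\Orth(H(y))-\Orth(H(y'))\|_\F\ge\sqrt\ell/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Theta(y)$ have entries $\Theta_{11}=y-1$ and
\[
\Theta_{k,k+1}=y-4k+1,\qquad\Theta_{k+1,k}=-(y-4k-1)\qquad(1\le k<\ell),
\]
and zeros elsewhere. Fix an even $y$. Gaussian elimination gives $\Theta=(I+A_0)\diag(d_k)(I+B_0)$, where
\[
d_1=y-1,\qquad d_kd_{k+1}=(y-4k)^2-1\ne0 .
\]
The only nonzero entries of $A_0$ and $B_0$ are $(A_0)_{k+1,k}=\Theta_{k+1,k}/d_k$ and $(B_0)_{k,k+1}=\Theta_{k,k+1}/d_k$.

Put $a_k=\max\{1,|y-4k+2|\}$, so that $|d_1|/a_1\in[\frac12,\frac32]$ and $a_{k+1}/a_k\in[\frac15,5]$. Write $w=y-4k$. The ratio $|d_kd_{k+1}|/(a_ka_{k+1})$ equals $\frac14$ if $w=0$, equals $\frac34$ if $|w|=2$, and equals $1+3/(w^2-4)$ otherwise. The absolute values of the logarithms of these ratios have a bounded sum over $k$. By induction, $c\le|d_k|/a_k\le C$ for all $k$. Since $|\Theta_{k,k+1}|,|\Theta_{k+1,k}|\le4a_k$, we get $\|A_0\|_2,\|B_0\|_2\le C$.

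Let $D=\diag(1,\epsilon,\dots,\epsilon^{\ell-1})$ for a small absolute constant $\epsilon$, and set $H(y)=D\Theta(y)D$. Then
\[
H(y)=(I+\epsilon A_0)\,\Delta\,(I+\epsilon B_0),\qquad\Delta=\diag(\epsilon^{2k-2}d_k).
\]
The outer factors have singular values in $[\frac12,\frac32]$. This proves (i).

Next we use a multiplicative perturbation argument, as in~\cite{li97}. For $u\in[0,\epsilon]$ let $H_u=(I+uA_0)\Delta(I+uB_0)$. Then $\dot H_u=AH_u+H_uB$ with $\|A\|_2,\|B\|_2\le C$. Differentiating the polar decomposition $H_u=OP$ gives $\Xi P+P\Xi=O^\top\dot H_u-\dot H_u^\top O$, where $\Xi=O^\top\dot O$. In the singular bases of $H_u$, the entries of $\dot O$ are therefore
\[
\frac{E_{ij}-E_{ji}}{\sigma_i+\sigma_j},\qquad E_{ij}=\tilde A_{ij}\sigma_j+\sigma_i\tilde B_{ij},
\]
where $\tilde A,\tilde B$ are orthogonal conjugates of $A,B$. Hence $\|\dot O\|_\F\le2\|A\|_\F+2\|B\|_\F\le C\sqrt\ell$. For small enough $\epsilon$,
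\[
\|\Orth(H(y))-\diag(\operatorname{sign}d_k)\|_\F\le\sqrt\ell/4 .
\]
Now $d_kd_{k+1}<0$ exactly when $y=4k$. For $y=4k\in\mathcal Y$, the first $k$ signs are positive and the others are negative. For $y'\equiv2\pmod4$, all signs agree. The two sign vectors differ in at least $\ell/4$ places, so their distance is at least $\sqrt\ell$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) The bound $\Sen(\Orth)\le2r$ is trivial.

Let $M(x)$ be affine. By \eqref{eq:AB} and the norm bounds of Lemma~\ref{lem:sur}, both $A_k$ and $B_k$ satisfy the hypotheses of Lemma~\ref{lem:hil} with $d=4k$. The perturbation bound of Lemma~\ref{lem:sur} then gives $I_*(\Orth(M(\cdot)))\le C\sum_{k\le r}k\sqrt N$. By \eqref{eq:cube}, $\Sen(\Orth)\le Cr^2/\sqrt N$.

For finite $\chi$, let $\phi$ be the sum of those functions $\zeta(2^j\sigma)$, $j\ge0$, whose support meets $[1/(\chi\sqrt r),\chi/\sqrt r]$. Here $\zeta$ is as in the proof of Lemma~\ref{lem:phi}. There are $O(\log2\chi)$ terms, so $\Lambda(\phi)\le C\log2\chi$. Also $0\le\phi\le1$, and $\phi=1$ on the part of that interval that lies in $(0,1]$. Hence $\|\Orth(M)-\Orth_\phi(M)\|_*\le n_\chi(M)$, and Lemma~\ref{lem:phi} gives \eqref{eq:robust}. If $\cond(M)\le\chi$, then $n_\chi(M)=0$. The three bounds together prove (a).

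(b) Choose
\begin{equation}\label{eq:ell}
\ell=\min\Big\{r,\ \lceil\sqrt N/3\rceil,\ 1+\Big\lfloor\frac{\log\chi}{6C_0}\Big\rfloor\Big\}\ge c\sqrt N\,\vartheta,\qquad J=\lfloor r/\ell\rfloor\ge\frac r{2\ell}.
\end{equation}
Let $\xi_i$ be independent uniform signs, let $\iota=N\bmod2$, and put $y=\iota+\sum_i\xi_i$, which is even. Let $M$ be the $r\times r$ block-diagonal matrix with $J$ copies of $H(y)$ and a remaining block $(y-1)I$, padded with zero columns. Since $M$ is affine in $y$, it is a sum of $N$ i.i.d.\ two-valued matrices. Also $\cond(M)\le e^{2C_0(\ell-1)}\le\chi$.

Suppose $\ell\ge2$. Then $N>9$, $|\mathcal Y|\ge\ell/4$ and $\mathcal Y\subset[0,2\sqrt N]$. Stirling's formula gives
\begin{equation}\label{eq:prob}
\Pr[y\in\mathcal Y]\ge c\ell/\sqrt N .
\end{equation}
Given the sample, resampling $\xi_i$ changes $y$ by $\pm2$ with probability $\frac12$. By Lemma~\ref{lem:hard}(ii),
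\[
\E\|\Orth(M)-\Orth(M^{(i)})\|_\F^2\ge\frac{c\ell}{\sqrt N}\cdot J\cdot\frac\ell4\ge cr\vartheta .
\]
If $\ell=1$, the same bound holds because $y$ moves from $0$ to $2$ with probability at least $c/\sqrt N$. Finally, the difference has spectral norm at most $2$, so its nuclear norm is at least half its squared Frobenius norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ns}]
For the upper bound it suffices, by Lemma~\ref{lem:phi}, to show $\Lambda(\phi)\le CK$. For the power map, $\Lambda\le3\sum_j2^{-j\alpha}\le C/\alpha$.

Let $p$ be either Newton--Schulz polynomial. On $[0,1]$ it is increasing and strictly concave, with $p(0)=0$, $p(1)=1$ and $p(\sigma)\le2\sigma$. So $\gamma(\sigma)=\sigma p'(\sigma)/p(\sigma)$ is smooth on $[0,1]$, takes values in $[0,1]$, and is at most some $\gamma_0<1$ on $[\frac12,1]$. Write $s_k=p^{\circ k}(\sigma)$ and $\partial=\sigma\frac{d}{d\sigma}$. Then
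\[
g_k:=\partial\log s_k=\prod_{i<k}\gamma(s_i)\in[0,1],\qquad|\partial g_K|\le C\sum_{k<K}s_kg_k .
\]
While $s_k\le\frac12$, we have $s_{k+1}\ge\frac{11}8s_k$. Afterwards, $g_{k+1}\le\gamma_0g_k$. The last sum is therefore bounded by an absolute constant. Since $\partial\phi=\phi g_K$ and $\partial^2\phi=\phi(g_K^2+\partial g_K)$,
\[
|\phi|+\sigma|\phi'|+\sigma^2|\phi''|\le C\phi\le C\min\{1,2^K\sigma\}.
\]
Summing over dyadic intervals gives $\Lambda(\phi)\le CK$.

For the lower bound, use the example of Theorem~\ref{th:main}(b) with $\chi=e^{c_1K}$ and a small absolute constant $c_1$. When $K\ge C\log2r$, all normalized singular values are at least $1/(\chi\sqrt r)\ge e^{-2c_1K}$. On this range $\frac78\le\phi\le1$. For the power map this is immediate. For Newton--Schulz it holds because $p$ multiplies every $\sigma\le\frac78$ by at least a fixed factor greater than one. Thus each $\ell\times\ell$ block of $\Orth_\phi(M)$ is within $\sqrt\ell/8$ of the corresponding block of $\Orth(M)$. The previous proof applies with $\sqrt\ell/4$ in place of $\sqrt\ell/2$.
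\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) We use Peres's random partition~\cite{peres}. Let $J=\lfloor1/\delta\rfloor$. Assign each index independently to group $j$ with probability $\delta$ for each $j\in[J]$, and to group $J+1$ otherwise. Given the assignment, the $J+1$ group sums are independent. Resampling a uniformly chosen group in $[J]$ produces the pair $(M,M')$. By Theorem~\ref{th:main}(a), the expected change is at most $Cr\min\{r,\log2\chi\}\sqrt{J+1}/J$, and $J\ge1/(2\delta)$.

(b) Absorb $-\theta I$ in one summand. With $O=\Orth(M-\theta I)$ we have $\mathcal P_\theta(M)=(O+O^2)/2$, and $\|O^2-O'^2\|_*\le2\|O-O'\|_*$. Apply Theorem~\ref{th:main}(a).
\end{proof}

\section{Generalization Analysis}
Fix a smooth function $b_0:\R\to[0,1]$ that equals $1$ near $0$ and is supported in $(-1,1)$. Put $b(W)=b_0(\|W\|_\F^2)$. The first two derivatives of $b$ are bounded independently of the dimension. As in Feldman's construction~\cite{feldman}, our lower bounds attach sample-dependent loss terms to a large separated set of points.

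\begin{proof}[Proof of Theorem~\ref{th:one}]
By \eqref{eq:gen} and Jensen's inequality,
\[
|\gen|\le G\Big(\frac1N\sum_i\E\|W_1-W_1^{(i)}\|_\F^2\Big)^{1/2}\le G\eta\sqrt{2\Sen(\Orth)},
\]
and likewise for $\Orth_\phi$. Theorems~\ref{th:main} and~\ref{th:ns} give the upper bounds.

For the converse, take $\ell$ and $J$ from \eqref{eq:ell}. The hypotheses ensure $\ell\ge2$. Let $\mathcal D$ be uniform on $\mathcal Z=[8N^2]$, and draw independent uniform maps $h_1,\dots,h_J:\mathcal Z\to\{\pm1\}$. For a sample $Q$ of size $N$, put $y_j(Q)=\iota+\sum_{z\in Q}h_j(z)$, counting multiplicities, and
\[
M(Q)=\diag\big(H(y_1(Q)),\dots,H(y_J(Q)),I\big),
\]
with $r$ rows, padded with zero columns. Then $M(Q)=\sum_{z\in Q}X(z)$ for suitable matrices $X(z)$. Since $1\le|y_j-1|\le N+1$,
\[
\cond(M(Q))\le(N+1)e^{2C_0(\ell-1)}\le\chi^{2/3}\chi^{1/3}=\chi .
\]

Let $Q\ne Q'$ be $N$-element subsets of $\mathcal Z$, and pick $z\in Q'\setminus Q$. Given all values of $h_j$ except $h_j(z)$, the number $y_j(Q)$ is fixed, and $y_j(Q')\equiv2\pmod4$ with probability $\frac12$. By \eqref{eq:prob}, Lemma~\ref{lem:hard}(ii) applies to block $j$ with probability at least $c\ell/\sqrt N$, independently over $j$. By Chernoff's bound, it applies to at least $cr/\sqrt N$ blocks, except with probability $e^{-cr/\sqrt N}$. There are at most $(8N^2)^{2N}$ pairs, and $r\ge CN^{3/2}\log N$. So we can fix maps $h_j$ that work for all pairs.

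The points $W(Q)=-\eta\Orth(M(Q))$ then have norm $\eta\sqrt r$. They are at distance at least $2\delta$ from one another and from $0$, where $\delta=c\eta\sqrt{r\vartheta}$. Define
\[
f(W;z)=\epsilon\langle X(z),W\rangle\,b(W/\delta)-c_1G\delta\sum_{Q\ni z}b\big((W-W(Q))/\delta\big),
\]
where the sum is over $N$-element subsets. The terms have disjoint supports. For a small absolute constant $c_1$ and small enough $\epsilon>0$, the loss is $G$-Lipschitz and $CG/\delta$-smooth, and $|f|\le c_1G\delta$. Also $\nabla f(0;z)=\epsilon X(z)$.

With probability at least $15/16$, the samples in $S$ are distinct. In that case $W_1=W(S)$, $F_S(W_1)=-c_1G\delta$ and $F(W_1)=-c_1G\delta/(8N)$. Otherwise the gap is at least $-2c_1G\delta$. Hence $\gen\ge c_1G\delta\,(\frac{15}{16}\cdot\frac78-\frac18)\ge c_1G\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:T}]
\emph{A rational approximation.} Following Newman~\cite{newman}, let $J=\lceil\log_2(2G/s)\rceil$ and, for an integer $k\ge1$,
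\[
p(\sigma)=\prod_{j=0}^J(2^{-j}G+\sigma)^{2k},\qquad
\psi(\sigma)=\frac{p(\sigma)-p(-\sigma)}{p(\sigma)+p(-\sigma)}=\frac{\sigma\,u(\sigma^2)}{v(\sigma^2)} .
\]
The polynomials $u,v$ have degree at most $d=k(J+1)$. On $[0,\infty)$ we have $v>0$ and $0\le\psi\le1$. For $\sigma\in[s/2,G]$, some $2^{-j}G$ lies in $[\sigma/2,\sigma]$, so $1-\psi(\sigma)\le\epsilon:=2\cdot9^{-k}$. Define
\[
\mathcal R(M)=v(MM^\top)^{-1}u(MM^\top)M .
\]
Let $\hat W_t,\hat M_t$ be the run of Algorithm~\ref{alg} with $\mathcal R$ in place of $\Orth$ and the same batches. Both runs stay in $\mathcal B$, and their momenta have Frobenius norm at most $G$.

\emph{The two runs are close.} Suppose $\sigma_r(M_t)\ge s$ for $1\le t\le T$, and put $\delta_t=\max_{t'\le t}\|W_{t'}-\hat W_{t'}\|_\F$. Then $\|M_t-\hat M_t\|_\F\le L\delta_{t-1}$. As long as this is at most $s/2$, we have $\sigma_r(\hat M_t)\ge s/2$, and Lemma~\ref{lem:lip} gives
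\[
\delta_t\le\gamma\delta_{t-1}+\eta\sqrt r\,\epsilon,\qquad\gamma=2+C\eta L/s,
\]
where we take $C\ge2$. Choose $k=O(T\Gamma)$ so that $\epsilon\le\gamma^{-T-1}/\sqrt{rN}$. Then $d=O(T\Gamma^2)$. By induction,
\[
\delta_t\le\eta\sqrt r\,\epsilon\sum_{j<t}\gamma^j\le\frac{\eta}{\gamma\sqrt N},
\]
which also keeps $L\delta_t\le s/2$. On the complementary event we still have $\|W_T-\hat W_T\|_*\le2\eta Tr$. Therefore
\begin{equation}\label{eq:shadow}
\E\|W_T-\hat W_T\|_*\le\eta\sqrt{r/N}+2\eta Trp_s .
\end{equation}
The same bound holds for each resampled dataset.

\emph{The rational run is stable.} As in \eqref{eq:cube}, condition on the batches and on two copies of each sample, and let $x\in\Omega$ select the copies. For fixed $W$, each batch gradient is affine in $x$.

In case (ii) of Assumption~\ref{ass:P}, the batch average of each $Y_j$ has $\varrho\le2r$. Put $a_t=\max\{2r,\varrho(\hat W_t),\varrho(\hat M_t)\}$. Lemma~\ref{lem:rank}(a) gives $\varrho(\hat M_t)\le(q+1)a_{t-1}$. Evaluating $u$ and $v$ by Horner's rule gives $\varrho(\mathcal R(\hat M_t))\le(4d+1)\varrho(\hat M_t)$. So $a_t\le Cqd\,a_{t-1}$, with $a_0=2r$.

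In case (i), write $\hat W_t$ and $\hat M_t$ as polynomial matrices in $x$ over a common scalar denominator that does not vanish on $\Omega$. Let $D_t\ge1$ bound all these degrees, with $D_0=1$. Then $\hat M_t$ has such a representation of degree at most $qD_{t-1}+1$. By Cramer's rule, $\mathcal R(M)$ is a polynomial matrix divided by $\det v(MM^\top)>0$, and both have degree at most $2dr+1$ in $M$. So we can take $D_t\le Cqdr\,D_{t-1}$. Lemma~\ref{lem:rank}(a,b) gives $\varrho(\hat W_T)\le4rD_T$.

In both cases $\varrho(\hat W_T)\le r(Cq\omega d)^T$. Apply Lemma~\ref{lem:rank}(c) to $\hat W_T-(1-\eta\lambda)^TW_0$, whose spectral norm is at most $\eta T\le\eta2^T$. This gives
\[
\frac1N\sum_i\E\|\hat W_T-\hat W_T^{(i)}\|_*\le\eta r\,(Cq\omega d)^T/\sqrt N .
\]
Adding \eqref{eq:shadow} twice proves the stability bound. The bound on $\gen$ follows from \eqref{eq:gen}, Jensen's inequality and $\|W_T-W_T^{(i)}\|_2\le2\eta T$.
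\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\mathcal D$ be uniform on $[N^3]$. Take orthonormal row vectors $e_z$, for $z\in[N^3]$, and $v_Q$, for the $N$-element subsets $Q\subset[N^3]$. Put $u_Q=N^{-1/2}\sum_{z\in Q}e_z$ and $\delta=1/(2\sqrt N)$. Define
\[
f(W;z)=-c_1\Big[\delta\langle e_z,W\rangle\, b\Big(\frac W\delta\Big)+\delta\sum_Q\langle v_Q,W-u_Q\rangle\, b\Big(\frac{W-u_Q}\delta\Big)+\sum_{Q\ni z}b\big(2(W-u_Q-v_Q)\big)\Big].
\]
The terms have disjoint supports. For a small absolute constant $c_1$, the loss is therefore $1$-Lipschitz and $1$-smooth, with $|f|\le c_1$.

With probability at least $1-1/(2N)$, the samples are distinct. Then $M_1=-c_1u_S/(2N)$, $W_1=u_S$, $M_2=-c_1\delta v_S$ and $W_2=u_S+v_S$. Both momenta have norm at least $c_1/(2N)$, and the gap at $W_2$ equals $c_1(1-N^{-2})$. Otherwise the gap is at least $-2c_1$. For $N\ge4$ this gives $\gen\ge c_1/2$.
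\end{proof}

\section{Sensitivity of Polynomial Threshold Functions}\label{app:gl}
Lemma~\ref{lem:gl} and the method of weighted polynomial subspaces used below are due to~\cite{openai}. We include a proof only for completeness.

\begin{proof}[Proof of Lemma~\ref{lem:gl}]
We may assume $1\le d\le\sqrt N$. After subtracting a small positive constant, we may also assume that $p$ has no zero on $\Omega$. Let $\varsigma=\operatorname{sign}p$, $w=|p|^{1/2}$ and $\pi(x)=\prod_ix_i$, each viewed as a diagonal matrix indexed by $\Omega$. Let $\mathcal V_k$ be the space of functions of degree at most $k$. Let $Q_k$ and $Q_k'$ be the orthogonal projections onto $w\mathcal V_k$ and $w^{-1}\mathcal V_k$. Put $E_j=Q_j-Q_{j-1}$, with $Q_{-1}=0$; this projection has rank $\binom Nj$. Define
\[
H=\sum_{k=0}^{N-1}Q_k-\frac N2I=\sum_{j=0}^N\Big(\frac N2-j\Big)E_j ,
\]
and define $E_j'$ and $H'$ in the same way. Since $(w\mathcal V_k)^\perp=\pi w^{-1}\mathcal V_{N-1-k}$, we have $H'=-\pi H\pi$.

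Let $a_j=2^{-N}\sum H_{xy}^2$, summed over ordered pairs at Hamming distance $j$. The spectrum of $H$ gives $\sum_ja_j=N/4$. From $x_iQ_kx_i\preceq Q_{k+1}$ we get $x_iHx_i\preceq H+I$. Conjugating again by $x_i$ gives $\|H-x_iHx_i\|_2\le1$. Taking row norms yields $\sum_{y:y_i\ne x_i}H_{xy}^2\le\frac14$. Hence $H_{xy}^2\le\frac14$ for $x\ne y$, and $\sum_jja_j\le N/4$. It follows that
\begin{equation}\label{eq:a1}
a_1+2a_0\ge\sum_j(2-j)a_j\ge N/4 .
\end{equation}

Let $(J,J')$ have the joint law $2^{-N}\tr(\varsigma E_j\varsigma E'_{j'})$. Both marginals are $\mathrm{Bin}(N,\frac12)$. Since $\varsigma w\mathcal V_j=w^{-1}p\mathcal V_j\subset w^{-1}\mathcal V_{j+d}$, we have $J'\le J+d$. Put $u=J+d-N/2$ and $v=J'-N/2$. Then $u\ge v$, so $(u-v)^2\le2(u|u|-v|v|)$. As $u$ has the law of $v+d$,
\[
\E(J-J')^2+d^2=\E(u-v)^2\le2\big(2d\,\E|v|+d^2\big)\le2d\sqrt N+2d^2 .
\]
Therefore $2^{-N}\|\varsigma H\varsigma-H'\|_\F^2=\E(J-J')^2\le3d\sqrt N$.

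Call an ordered edge $(x,y)$ \emph{sensitive} if $\varsigma(x)\ne\varsigma(y)$, and let $a_*$ be the contribution of the sensitive edges to $a_1$. The matrix $\varsigma H\varsigma-H'$ has entries $2H_{xx}$ on the diagonal and $-2H_{xy}$ on sensitive edges. So $4(a_0+a_*)\le3d\sqrt N$. By \eqref{eq:a1}, the nonnegative numbers $2^{-N}(\frac14-H_{xy}^2)$ sum to at most $2a_0$ over all ordered edges. The number of sensitive edges, divided by $2^N$, is thus at most $4a_*+8a_0\le8d\sqrt N$.
\end{proof}

\end{document}
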